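# An Uncertainty Threshold Principle for Learning Controllers of Linear Systems with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known linear system with multiplicative noise can be stabilized in mean square exactly when its noise covariance lies below a critical level, the uncertainty threshold. We determine how far this threshold can drop when the model has to be learned. Suppose the noise is Gaussian with known covariance and the nominal matrices depend affinely on $d$ unknown parameters. We construct one controller that has finite expected quadratic cost on every system that would remain stabilizable if its noise covariance were multiplied by $2d+1$. It runs on a single trajectory and needs neither an initial stabilizing gain nor a bound on the parameters. The constant is sharp for every $d$: below it, there are families on which every controller diverges exponentially in mean square, however much training data it is given. The controller combines least squares with optimal gains designed under injected noise, and the amount of injection cannot be reduced. If the realized system matrices are measured, the sharp constant is $3$, uniformly over all dimensions. For sub-Gaussian noise of unknown law, $2d+2$ suffices.

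## 1. Introduction

The linear quadratic regulator with multiplicative noise (LQRm) is a basic model for learning-based control under uncertainty. Gravell, Mohajerin Esfahani and Summers [1] proved that policy gradient methods solve it globally, and they argued that injecting multiplicative noise during design makes a learned controller robust. Their model-free guarantee starts from a stabilizing gain, uses resets, and holds with high probability.

The objective of LQRm, however, is an expectation. If learning returns a destabilizing gain with any positive probability, the expected cost of deploying that gain is infinite. Continuing to learn does not obviously repair this. Second moments are dominated by exponentially rare trajectories, and the data along such trajectories can mislead the learner. This raises two questions. How much multiplicative noise can a learning controller tolerate? How much noise should be injected when its gains are designed?

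Both questions have the same exact answer. In the worst case, not knowing $d$ parameters costs as much as multiplying the noise covariance by $2d+1$.

### 1.1 Related literature

For known models, the limit on tolerable noise is the uncertainty threshold principle of Athans, Ku and Gershwin [2]. Multivariable criteria are in [3, 4], other moments are treated in [5], and optimal decay rates in [6].

For unknown models, [1, 7] give high-probability guarantees. Gravell and Summers [8] represent estimation error by bootstrapped multiplicative noise. Du, Meng and Zhang [9] obtain almost sure stabilization up to the classical threshold when the realized matrices are measured. They suggest that a modification of their controller might also stabilize in mean square. Theorem 5.4 shows that no modification can do so for all stabilizable systems.

Exact limits of adaptive feedback are known for classes of nonlinear systems [10, 11, 12]. Rantzer [13] studies minimax adaptive control of finitely many linear models under adversarial disturbances, and Merhav [14] studies universal strategies for exponential moment criteria. We know of no earlier sharp comparison between the noise levels that can be tolerated with and without a model.

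Several of our ingredients are classical: variable forgetting [15], replacing an estimate by a nearby stabilizable model [16], dwell-time switching [17], and Gaussian mixtures of likelihood ratios [18]. The lower bounds use geometric means of likelihoods, as in the Hellinger transform [19].

### 1.2 Our contributions

In §2 we define the *noise margin* of a system, the factor by which its noise covariance can grow before stabilizability is lost. A known system can be stabilized exactly when its margin exceeds $1$. After two lemmas in §3, we prove the following.

- In §4 we construct one controller for all members of a $d$-parameter family with margin above $2d+1$ (Theorems 4.3 and 4.4). The constant does not depend on the state dimension, the size of the matrices, or the noise structure. The controller also turns high-probability guarantees such as that of [1] into guarantees in expectation (Corollary 4.5).
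- In §5 we show that $2d+1$ is sharp (Theorem 5.2). It is also the least noise level at which the gains can be designed. Without injection, no margin is large enough (Theorem 5.3).
- When the realized matrices are measured, the sharp constant is $3$, even if all their entries are unknown (Theorems 4.4 and 5.4).
- The positive results extend to sub-Gaussian noise of unknown law, with the constants increased by $1$. A variance bound alone gives no finite constant (Proposition 5.5).

## 2. Linear Systems with Multiplicative Noise and Unknown Parameters

We consider the system and cost
$$
x_{t+1}=(M+\Xi_t)z_t,\qquad z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad
C=\mathbb E\sum_{t=0}^\infty\big(\|x_t\|_Q^2+\|u_t\|_R^2\big),
$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $M=[A\ \ B]$ and $\|x\|_P^2=x^\top Px$. The initial state has $\Sigma_0=\mathbb E x_0x_0^\top\succ0$. The weights are positive definite, and we scale them so that $Q\succeq I$ and $R\succeq I$. The model of [1] is the case $\Xi_t=[\sum_i\delta_{ti}A_i\ \ \sum_j\gamma_{tj}B_j]$.

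Let $\mathcal F_t$ be the history up to the choice of $u_t$. For a known matrix $\Sigma\succeq0$, possibly singular, we make one of two assumptions.

- **(G)** Given $\mathcal F_t$, the vector $\operatorname{vec}\Xi_t$ has law $\mathcal N(0,\Sigma)$.
- **(SG)** $\mathbb E[\exp(v^\top\operatorname{vec}\Xi_t)\mid\mathcal F_t]\le\exp(v^\top\Sigma v/2)$ for all $v$. The law is otherwise unknown.

Write $S(z)=(z^\top\otimes I_n)\Sigma(z\otimes I_n)$. Under (G), this is the covariance of $\Xi_tz$.

### 2.1 Control Design with Known Models: The Noise Margin

Call $M$ *stabilizable at level $c$* if there are $K$ and $P\succ0$ such that
$$
\|Mz\|_P^2+c\operatorname{Tr}(PS(z))<\|x\|_P^2\qquad\text{for all }x\ne0,\ z=(x,Kx).
$$
This is the Lyapunov criterion for mean-square stabilizability with noise covariance $c\Sigma$. The **noise margin** $\mu(M)$ is the supremum of such $c\ge0$, or $0$ if there is none. Since the inequality is strict, $M$ is stabilizable at level $c$ exactly when $\mu(M)>c$, and the set of such $M$ is open.

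We use the standard solution of LQRm [3, 4], summarized in [1, §2]. If $\mu(M)>c$, the problem with covariance $c\Sigma$ has an optimal gain $K$ and value matrix $P\succeq I$. They are limits of value iteration and satisfy
$$
\|Mz\|_P^2+c\operatorname{Tr}(PS(z))=\|x\|_P^2-\|x\|_Q^2-\|Kx\|_R^2,\qquad z=(x,Kx). \tag{1}
$$
We call $K$ the *level-$c$ gain* of $M$. It is the optimal gain after artificial noise of covariance $(c-1)\Sigma$ has been injected.

As limits of value iteration, $K$ and $P$ are Borel functions of $M$. Moreover, $P$ is bounded on compact subsets of $\{\mu>c\}$. Indeed, a stabilizing gain remains stabilizing for nearby $M$, and its cost matrix is continuous in $M$ and dominates $P$.

### 2.2 Control Design with Unknown Models: Three Settings

The controller knows that $M$ lies in an affine space $\mathcal A$ of dimension $d\ge1$. We treat three settings, each with an effective dimension $d_e$.

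| Setting | Measured after step $t$ | Prior knowledge | $d_e$ |
|---|---|---|---|
| (a) | $x_{t+1}$ | $\mathcal A$ is any affine space | $d$ |
| (b) | $x_{t+1}$ | $\mathcal A=\mathbb R^{n\times(n+m)}$ and $\Sigma=\Lambda\otimes\Gamma$ | $n+m$ |
| (c) | $M+\Xi_t$ | $\mathcal A=\mathbb R^{n\times(n+m)}$ | $1$ |

In (b), $\Lambda\succeq0$ has order $n+m$ and $\Gamma\succeq0$ has order $n$. Throughout, we put
$$
c_*=2d_e+1\ \text{ under (G)},\qquad c_*=2d_e+2\ \text{ under (SG)}.
$$

A *controller* chooses $u_t$ as a measurable function of $x_0$, the past measurements, and side information $\omega$. The side information is independent of $x_0$ and the noise, and its laws under different models are mutually absolutely continuous. This permits randomization. In the Gaussian examples of §5, it also permits any fixed number of training transitions with arbitrary resets.

## 3. Regression Form and a Change of Measure

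We first put the three settings in a common form.

**Lemma 3.1 (Regression form).** *Let $\varepsilon>0$ and $q=d/d_e$. There are an affine bijection $\vartheta\mapsto M_\vartheta$ from $\mathbb R^d$ to $\mathcal A$, a constant $L$, and matrices $J_t,G_t$ computable from $z_t$, such that the following hold when $M=M_\theta$.*

1. *The controller measures $y_t=J_t\theta+\xi_t$, and $x_{t+1}=M_\theta z_t+G_t\xi_t$.*
2. *$G_tJ_t(\vartheta-\vartheta')=(M_\vartheta-M_{\vartheta'})z_t$ for all $\vartheta,\vartheta'$.*
3. *$\|J_t\|\le L$, the matrix $J_t$ has the form $J_t'\otimes I_q$, and $G_tG_t^\top\preceq S(z_t)+\varepsilon\|z_t\|^2I$.*
4. *$\mathbb E[e^{v^\top\xi_t}\mid\mathcal F_t]\le e^{\|v\|^2/2}$ for all $v$. Under (G), $\xi_t$ is conditionally $\mathcal N(0,C_t)$, with $C_t\preceq I$ and $G_tC_tG_t^\top=S(z_t)$.*

*Proof.* In (a), write $M_\theta=M_0+\sum_i\theta_iE_i$ and take
$$
G_t=(S(z_t)+\varepsilon\|z_t\|^2I)^{1/2},\qquad y_t=G_t^{-1}(x_{t+1}-M_0z_t),\qquad J_t=G_t^{-1}[E_1z_t\ \cdots\ E_dz_t].
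$$
Then $\|J_t\|^2\le\sum_i\|E_i\|^2/\varepsilon$.

In (b), choose $\bar\Lambda\succ\Lambda$ and $\bar\Gamma\succ\Gamma$ with $\bar\Lambda\otimes\bar\Gamma\preceq\Sigma+\varepsilon I$, and take
$$
\theta=\operatorname{vec}(\bar\Gamma^{-1/2}M),\qquad G_t=\|z_t\|_{\bar\Lambda}\bar\Gamma^{1/2},\qquad y_t=G_t^{-1}x_{t+1},\qquad J_t=\frac{z_t^\top}{\|z_t\|_{\bar\Lambda}}\otimes I_n.
$$
In both cases $\xi_t=G_t^{-1}\Xi_tz_t$ and $G_tG_t^\top\succeq S(z_t)$. If $z_t=0$, set $G_t,J_t,y_t,\xi_t$ to zero.

In (c), let $\bar\Sigma=\Sigma+\varepsilon I$ and take
$$
\theta=\bar\Sigma^{-1/2}\operatorname{vec}M,\qquad G_t=(z_t^\top\otimes I_n)\bar\Sigma^{1/2},\qquad y_t=\bar\Sigma^{-1/2}\operatorname{vec}(M+\Xi_t),\qquad J_t=I_d.
$$
All four properties follow by substitution. ∎

The next lemma bounds a second moment after weighting by a Gaussian likelihood ratio. It applies even when this is not the true likelihood ratio.

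**Lemma 3.2 (Weighted second moment).** *Suppose $\mathbb Ee^{v^\top\xi}\le e^{\|v\|^2/2}$ for all $v$. For vectors $\lambda,a$ and matrices $G$ and $P\succeq0$,*
$$
\mathbb E\Big[e^{\lambda^\top\xi-\|\lambda\|^2/2}\,\|a+G(\xi-\lambda)\|_P^2\Big]\le\|a\|_P^2+2\operatorname{Tr}(PGG^\top).
$$
*If $\xi\sim\mathcal N(0,C)$ with $C\preceq I$, then $\operatorname{Tr}(PGCG^\top)$ may be subtracted from the right side.*

*Proof.* By summing over the rows of $P^{1/2}$, it suffices to treat $(a+g^\top(\xi-\lambda))^2$ with $a$ scalar. Let $Z=e^{\lambda^\top\xi-\|\lambda\|^2/2}$, so that $\mathbb EZ\le1$.

In the Gaussian case, put $\iota=\lambda^\top(I-C)\lambda$ and $\upsilon=g^\top(I-C)g$. The expectation equals
$$
e^{-\iota/2}\big[(a-g^\top(I-C)\lambda)^2+g^\top Cg\big].
$$
By Cauchy–Schwarz, the square is at most $(|a|+\sqrt{\iota\upsilon})^2\le(1+\iota/2)(a^2+2\upsilon)$. The expectation is therefore at most $a^2+2\upsilon+g^\top Cg=a^2+2\|g\|^2-g^\top Cg$.

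In the general case, $g=0$ is immediate, so scale to $\|g\|=1$. Then $Y=g^\top(\xi-\lambda)$ satisfies $\mathbb E[Ze^{sY}]\le e^{s^2/2}$ for all real $s$. Choose $r_1,r_2>0$ with $r_1r_2=2$ and $r_1-r_2=a$. Apply the inequality $v^2\le r^2e^{2(v-r)/r}$, valid for $v\ge0$, according to the sign of $a+Y$. This gives
$$
(a+Y)^2\le r_1^2e^{r_2(Y-r_2)}+r_2^2e^{-r_1(Y+r_1)}.
$$
Using $e^{-r_2^2/2}=e^{-r_2/r_1}\le r_1/(r_1+r_2)$ and the symmetric bound, we obtain
$$
\mathbb E[Z(a+Y)^2]\le r_1^2e^{-r_2^2/2}+r_2^2e^{-r_1^2/2}\le\frac{r_1^3+r_2^3}{r_1+r_2}=a^2+2.\qquad∎
$$

## 4. Mean-Square Stabilization Above the Threshold

### 4.1 Least Squares with Injected Noise

Fix a compact set $\mathcal M\subset\mathcal A$ on which $\mu>c_*$. Choose $\kappa\ge1$ such that all level-$c_*$ value matrices on $\mathcal M$ satisfy $I\preceq P\preceq\kappa I$. Set
$$
\varepsilon=\frac1{4n\kappa(2d_e+3)},\qquad \rho=1-\frac1{2\kappa},\qquad N=\lceil2\kappa\log(4\kappa)\rceil,
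$$
$$
k=\max\{8N^2d,\ (2d_eN+d)(1+4\kappa\operatorname{Tr}\Sigma)\},\qquad \tau=2d_e(k+N)+d. \tag{2}
$$
Apply Lemma 3.1 with this $\varepsilon$. Let $\Theta$ be the parameter set of $\mathcal M$, and let $D>0$ bound the norms of its elements. Write $K_\vartheta,P_\vartheta$ for the level-$c_*$ gain and value matrix of $M_\vartheta$.

> **Algorithm 1.** Start with $\hat\theta_0=0$ and $V_0=D^{-2}I$. For $t=0,1,\dots$:
>
> 1. If $N$ divides $t$, let $\theta^\circ$ be the lexicographically first minimizer of $\|\vartheta-\hat\theta_t\|_{V_t}^2$ over $\vartheta\in\Theta$, and let $r$ be the minimum. If $r>\tau$, replace $V_t$ by $(\tau/r)V_t$.
> 2. Apply $u_t=K_{\theta^\circ}x_t$.
> 3. Set $V_{t+1}=V_t+J_t^\top J_t$ and $\hat\theta_{t+1}=\hat\theta_t+V_{t+1}^{-1}J_t^\top(y_t-J_t\hat\theta_t)$.

The algorithm forgets only when its estimate is confidently far from every admissible model. For the true parameter $\theta\in\Theta$, we analyze it through the weight
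$$
H_t=\exp\!\big(\tfrac12\|\theta-\hat\theta_t\|_{V_t}^2\big)\,(\det V_t)^{-\tau/(2d)}.
$$

**Lemma 4.1 (Forgetting).** *Step 1 does not increase $H_t$, and afterwards $\|\theta^\circ-\hat\theta_t\|_{V_t}^2\le\tau$.*

*Proof.* The second claim is immediate. If $r>\tau$, then $\|\theta-\hat\theta_t\|_{V_t}^2\ge r$ before rescaling. The change in $\log H_t$ is thus at most
$$
-\frac r2\Big(1-\frac\tau r\Big)+\frac\tau2\log\frac r\tau=-\frac\tau2\Big(\frac r\tau-1-\log\frac r\tau\Big)\le0.\qquad∎
$$

**Lemma 4.2 (One block).** *Let $t_0$ be a multiple of $N$, and evaluate $H_{t_0}$ after Step 1. For $0\le t\le N$, with $H_{t_0+N}$ evaluated before Step 1,*
$$
\mathbb E\big[H_{t_0+t}\|x_{t_0+t}\|^2\mid\mathcal F_{t_0}\big]\le2\kappa\rho^tH_{t_0}\|x_{t_0}\|^2 .
$$

*Proof.* See Appendix A. ∎

The idea is that a model error can increase the state only in directions where it also produces information, which increases $\det V_t$. The squared design error is at most $\tau$, while the exponent of the determinant is $\tau/(2d)$. Their ratio, $2d$, is the extra noise that the gain must tolerate.

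### 4.2 Stability and Expected Cost

**Theorem 4.3 (Compact families).** *Assume (G) or (SG), in any of the three settings. For every $M\in\mathcal M$, Algorithm 1 gives*
$$
\mathbb E\|x_t\|^2\le7\kappa\,(1+D^2L^2t)^{\tau/2}\,2^{-t/N}\,\mathbb E\|x_0\|^2 .
$$
*Its stage cost is at most $\kappa\|x_t\|^2$.*

*Proof.* The choice of $N$ gives $2\kappa\rho^N\le1/2$. Iterating Lemmas 4.1 and 4.2 yields
$$
\mathbb E[H_t\|x_t\|^2]\le4\kappa\,2^{-t/N}H_0\,\mathbb E\|x_0\|^2 .
$$
Initially $H_0\le e^{1/2}D^\tau$. Also $V_t\preceq(D^{-2}+L^2t)I$, so $H_t\ge(D^{-2}+L^2t)^{-\tau/2}$. These bounds and $4e^{1/2}<7$ prove the first claim. The second follows from (1). ∎

**Theorem 4.4 (Universal stabilization).** *Assume (G) or (SG), in any of the three settings. There is one controller, depending only on $\mathcal A,\Sigma,Q,R$, whose cost is finite for every $M\in\mathcal A$ with $\mu(M)>c_*$. In particular, $\mathbb E\|x_t\|^2\to0$ for all these systems.*

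*Proof.* Write the open set $\{M\in\mathcal A:\mu(M)>c_*\}$ as an increasing union of compact sets $\mathcal M_j$. By Theorem 4.3, there is $C_j\ge1$ such that Algorithm 1 for $\mathcal M_j$ has cost at most $C_j\mathbb E\|x_0\|^2$ on that set. There is also $T_j\ge1$ such that $\mathbb E\|x_{T_j}\|^2\le\mathbb E\|x_0\|^2/(2C_{j+1})$ there.

In phase $j$, run a fresh copy of Algorithm 1 for $\mathcal M_j$ for $T_j$ steps. Let $m_j$ be the second moment of the state when that phase begins. The gains in each phase are bounded, so each $m_j$ and each phase cost is finite. Once $M\in\mathcal M_j$, we have $m_{j+1}\le m_j/2$, and phase $j+1$ costs at most $C_{j+1}m_{j+1}\le m_j/2$. The phase costs are therefore summable. ∎

Gains designed under injected noise are conservative. Given enough training, however, they are needed only as a fallback. Write $C(K)$ for the cost of a fixed gain under the true noise, and $K^*$ for the optimal gain.

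**Corollary 4.5 (From high probability to expectation).** *In Theorem 4.3, suppose the noise is i.i.d. and independent of $x_0$. There is a constant $c_1$, uniform over $\mathcal M$, with the following property. Let $0<\epsilon\le1$, and let a separate training run return a gain $\hat K$ with*
$$
\mathbb P\big(C(\hat K)>C(K^*)+\epsilon\big)\le(\epsilon/2)^{c_1}.
$$
*Then a controller built from $\hat K$ and Algorithm 1 has cost at most $C(K^*)+2\epsilon$, with the expectation taken over training as well.*

*Proof.* The true noise has mean zero and covariance at most $\Sigma$, so $C(K^*)\le\kappa\operatorname{Tr}\Sigma_0$. Put $\kappa'=(\kappa\operatorname{Tr}\Sigma_0+1)/\lambda_{\min}(\Sigma_0)$. Replace $\hat K$ by $0$ if $\|\hat K\|^2>\kappa'$. Apply the resulting gain for $T$ steps, and then start Algorithm 1.

If training succeeds, the cost matrix of $\hat K$ has norm at most $\kappa'$. Hence $\hat K$ is not replaced, and its Lyapunov equation gives $\mathbb E\|x_T\|^2\le\kappa'(1-1/\kappa')^T\operatorname{Tr}\Sigma_0$. For some $T=O(\log(2/\epsilon))$, the second stage therefore costs at most $\epsilon/2$.

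If training fails, the applied gain is still bounded, so the total cost is at most $b^{T+1}$ for a uniform constant $b$. For large $c_1$, this event contributes at most $\epsilon/2$. ∎

## 5. Impossibility of Learning Below the Threshold

Call a finite family *unlearnable* if, for every controller, some member has $\limsup_t(\mathbb E\|x_t\|^2)^{1/t}>1$. On such a family, every controller has infinite worst-case cost.

Consider $F$ models. Suppose that under model $i$ the side information has density $\pi_i$, and each measurement has conditional density $p_i$, with respect to common measures. Let $\bar{\mathbb E}$ denote integration over histories with these densities replaced by $\prod_i\pi_i^{1/F}$ and $\bar p=\prod_ip_i^{1/F}$, without normalization. The first product has positive integral by mutual absolute continuity.

**Lemma 5.1 (Geometric mean bound).** *Every controller satisfies $\max_i\mathbb E_i\|x_t\|^2\ge\bar{\mathbb E}\|x_t\|^2$.*

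*Proof.* The state is the same function of the history under every model. The arithmetic mean of the $F$ densities of the history dominates their geometric mean pointwise. Multiply by $\|x_t\|^2$ and integrate. ∎

### 5.1 State Measurements

For parameters $\alpha\ge0$ and $\sigma,h>0$, consider the system with one state and $d$ inputs
$$
x_{t+1}=(a+\delta_t)x_t+(b+\gamma_t)^\top u_t,\qquad a=\sqrt{1+\alpha h},\qquad b\in\{\pm\sqrt{\sigma h}\,e_i\}_{i=1}^d. \tag{3}
$$
The noises $\delta_t\sim\mathcal N(0,h)$ and $\gamma_t\sim\mathcal N(0,I_d)$ are independent. Only $b$ is unknown. We will let $h\to0$ with $\alpha,\sigma$ fixed.

With $b$ known, the best one-step factor for the second moment at level $c$ is
$$
\rho_c=ch+\frac{a^2c}{c+\sigma h}=1+h\Big(\alpha+c-\frac\sigma c\Big)+O(h^2). \tag{4}
$$
Thus every member has margin above $c$ for small $h$, provided $\alpha<\sigma/c-c$.

To apply Lemma 5.1, restrict to $x_0\ne0$. All later states are then nonzero almost surely. The average of $(x'-ax-b^\top u)^2$ over the $2d$ models is $(x'-ax)^2+\sigma h\|u\|^2/d$. Put $v=1+\|u\|^2/(hx^2)$. Then $\bar p$ is the $\mathcal N(ax,hvx^2)$ density multiplied by $\exp(-\frac{\sigma h}{2d}(1-\frac1v))$. Consequently,
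$$
\int(x')^2\,\bar p(x')\,dx'=F_h(v)\,x^2,\qquad F_h(v)=(1+\alpha h+hv)\exp\Big(-\frac{\sigma h}{2d}\Big(1-\frac1v\Big)\Big). \tag{5}
$$
If $F_h\ge f>1$ for all inputs that a controller can use, successive integration gives $\bar{\mathbb E}x_t^2\ge f^t\,\bar{\mathbb E}x_0^2$, and some member diverges exponentially. Uniformly for bounded $v\ge1$,
$$
\log F_h(v)=h\phi(v)+O(h^2),\qquad\phi(v)=\alpha+v-\frac\sigma{2d}\Big(1-\frac1v\Big).
$$

**Theorem 5.2 (The constant $2d+1$ is sharp).** *In setting (a) under (G), for every $d\ge1$ and $0<c<2d+1$ there is an unlearnable family in a $d$-dimensional affine space whose members all have margin above $c$.*

*Proof.* Here $c_*=2d+1$. Take $\sigma=2dc_*^2$ and put $\alpha_*=\sigma/c_*-c_*=c_*^2-2c_*$. Then
$$
\phi(v)=\alpha-\alpha_*+\frac{(v-c_*)^2}{v}. \tag{6}
$$
Since $c<c_*$, we can choose $\alpha$ with $\alpha_*<\alpha<\sigma/c-c$. By (4), all margins exceed $c$ for small $h$.

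For $1\le v\le c_*^2$, equation (6) gives $\log F_h(v)\ge h(\alpha-\alpha_*)-O(h^2)$. For $v\ge c_*^2$, equation (5) gives
$$
\log F_h(v)\ge\log(1+\alpha h+c_*^2h)-c_*^2h=\alpha h-O(h^2).
$$
Hence $\inf_{v\ge1}F_h(v)>1$ for small $h$. ∎

### 5.2 Necessity of Noise Injection

Say that a controller *uses level-$c$ gains* if at each time it applies the level-$c$ gain of some member of the family. The member may be selected by any rule. For $c=1$, this includes certainty equivalence, optimism and Thompson sampling over the family.

**Theorem 5.3 (The injection level is sharp).** *Consider setting (a) under (G), with identity cost weights and any $d\ge1$.*

1. *For each $1\le c<2d+1$, there is a finite family with margins above $2d+1$ such that every controller using level-$c$ gains diverges exponentially in mean square on some member.*
2. *For $c=1$, the margins can be made arbitrarily large.*

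*Proof.* Use (3) with $\alpha<\sigma/c-c$. The level-$c$ gain is
$$
K=-\frac{a\,b}{1/P+c+\sigma h}.
$$
Equation (1) gives $P\ge1+\rho_cP$, so $P\to\infty$ as $h\to0$ by (4). All these gains produce the same value of $v$, which tends to $v_c=1+\sigma/c^2$. It suffices to arrange $\phi(v_c)>0$.

For the first claim, take $\sigma=2dc_*^2$. Then $v_c>c_*$, so (6) gives $\phi(v_c)>0$ for $\alpha$ slightly below $\alpha_*$. For such $\alpha$, (4) gives margins above $c_*$.

For the second claim, take $\alpha=0$ and $\sigma>1$. Then $\phi(v_1)\ge1+\sigma/2>0$. By (4), the margins exceed any fixed number below $\sqrt\sigma$ when $h$ is small. ∎

By Theorem 4.3, Algorithm 1 stabilizes the families in the first claim, and those in the second once their margins exceed $2d+1$.

### 5.3 Matrix Measurements and Non-Gaussian Noise

**Theorem 5.4 (The constant $3$ is sharp).** *In setting (c) under (G), for every $0<c<3$ there is an unlearnable pair of systems with margins above $c$. Their common input matrix is free of noise.*

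*Proof.* The state consists of two delay lines $p^0,\dots,p^\ell$ and $r^0,\dots,r^\ell$. The input divides their joint output $o_t=p_t^\ell+r_t^\ell$ between them:
$$
p^0_{t+1}=u_t,\qquad r^0_{t+1}=o_t-u_t,\qquad p^i_{t+1}=(a+g_t)p^{i-1}_t,\qquad r^i_{t+1}=(a-g_t)r^{i-1}_t
$$
for $1\le i\le\ell$. The two models have i.i.d. $g_t\sim\mathcal N(\pm2h,h)$. Take $a=\sqrt{1+\alpha h}$ with $1<\alpha<4-c$.

If the sign is known, one of the gains $u_t=0$ and $u_t=o_t$ sends the whole signal through the line with mean factor $a-2h$. The other line empties. At level $c$, each noisy stage then multiplies the second moment by
$$
(a-2h)^2+ch=1+(\alpha-4+c)h+O(h^2).
$$
So both margins exceed $c$ for small $h$.

Measuring the matrices amounts to measuring $g_t$. The kernel $\bar p$ is $e^{-2h}$ times the $\mathcal N(0,h)$ density. We have
$$
o_{t+\ell+1}=\Pi^+u_t+\Pi^-(o_t-u_t),\qquad\Pi^\pm=\prod_{s=t+1}^{t+\ell}(a\pm g_s).
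$$
For centered $g_s$, the conditional second moment of this expression is convex in $u_t$ and symmetric about $o_t/2$. It is therefore at least $\frac12[(a^2+h)^\ell+(a^2-h)^\ell]\,o_t^2$. It follows that
$$
\bar{\mathbb E}\,o_{t+\ell+1}^2\ge\tfrac12e^{-2h}\big((a^2+h)e^{-2h}\big)^\ell\,\bar{\mathbb E}\,o_t^2 .
$$
For small $h$, $(a^2+h)e^{-2h}=1+(\alpha-1)h+O(h^2)>1$. The whole factor then exceeds $1$ for large $\ell$. Since $\bar{\mathbb E}o_0^2>0$ and $o_t^2\le2\|x_t\|^2$, Lemma 5.1 completes the proof. ∎

**Proposition 5.5 (A tail assumption is needed).** *Suppose margins are computed from the covariance of non-Gaussian noise. Then there are unlearnable pairs of scalar systems with arbitrarily large margins, even with matrix measurements and a known, bounded noise law.*

*Proof.* Let $x_{t+1}=ax_t+(b+\gamma_t)u_t$ with $b=\pm1$ and $a^2=h^{-1/2}$. Let $\gamma_t$ take each of the values $\pm2$ with probability $h$, and equal $0$ otherwise. Its variance is $8h$. The best known-model factor at level $c$ is $8cha^2/(1+8ch)<8c\sqrt h$, so the margins tend to infinity as $h\to0$.

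The kernel $\bar p$ gives mass $\sqrt{h(1-2h)}$ to each of the values $b+\gamma_t=\pm1$. Since $(ax+u)^2+(ax-u)^2\ge2a^2x^2$, the quantity $\bar{\mathbb E}x_t^2$ grows by a factor of at least $2\sqrt{1-2h}$ per step. This exceeds $1$ for small $h$. ∎

## 6. Conclusions

Under Gaussian multiplicative noise, a known system can be stabilized when its noise margin exceeds $1$. If the model must be learned, the sharp worst-case requirement is $3$ when the realized matrices are measured, and $2d+1$ when only the state is measured. The same constants specify noise levels at which to design the gains. This gives the noise injection advocated in [1] an exact quantitative basis.

Three limitations remain. The nearest-model step of Algorithm 1 is generally non-convex, and we claim neither polynomial running time nor good transients. Under (SG), the best constant is located only between $2d+1$ and $2d+2$. Finally, sharpness is over all $d$-parameter families, and a particular family may need less. When all entries are unknown and only states are measured, padding (3) with zero states gives the lower bound $2m+1$. Our upper bounds in that case are $2(n+m)+1$ in setting (b) and $2n(n+m)+1$ in general.

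## Appendix A. Proof of Lemma 4.2

Condition on $\mathcal F_{t_0}$ and shift time so that the block starts at $0$. In this appendix, $V_0,\hat\theta_0,H_0$ denote the values at the start of the block, after Step 1. Write $M^\circ=M_{\theta^\circ}$ and $P=P_{\theta^\circ}$.

**Step 1: The design inequality.** Put $s_t=\operatorname{Tr}(PG_tG_t^\top)$ and $s_t^0=\operatorname{Tr}(PS(z_t))$. Let $\nu_t=2s_t-s_t^0$ under (G), and $\nu_t=2s_t$ under (SG). In both cases $\nu_t\ge0$. We claim that
$$
\|M^\circ z_t\|_P^2+\frac\tau k\,s_t+\nu_t\le\rho\|x_t\|_P^2 . \tag{7}
$$
By (2), $\tau/k=2d_e+\eta$ with $0<\eta\le1/(1+4\kappa\operatorname{Tr}\Sigma)$. We also have $s_t^0\le\kappa\operatorname{Tr}(\Sigma)\|z_t\|^2$ and $s_t\le s_t^0+\varepsilon n\kappa\|z_t\|^2$. Hence
$$
\frac\tau k\,s_t+\nu_t\le(c_*+\eta)s_t^0+(2d_e+3)\varepsilon n\kappa\|z_t\|^2\le c_*s_t^0+\tfrac12\|z_t\|^2 .
$$
By (1), the left side of (7) is at most $\|x_t\|_P^2-\frac12\|z_t\|^2$. Since $P\preceq\kappa I$, this proves (7).

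**Step 2: The weight as a mixture.** For $g\in\mathbb R^d$, put $\vartheta=\hat\theta_0+V_0^{-1/2}g$ and define
$$
\lambda_s=J_s(\vartheta-\theta),\qquad Z_t(g)=\prod_{s<t}\exp\big(\lambda_s^\top\xi_s-\|\lambda_s\|^2/2\big).
$$
Let $f_t(\vartheta)=\|\vartheta-\hat\theta_t\|_{V_t}^2$. By the least squares recursion, $f_t(\vartheta)$ differs from $f_0(\vartheta)+\sum_{s<t}\|y_s-J_s\vartheta\|^2$ by a quantity independent of $\vartheta$. Since $y_s-J_s\vartheta=\xi_s-\lambda_s$, it follows that
$$
e^{(f_t(\theta)-f_t(\vartheta))/2}=e^{(f_0(\theta)-f_0(\vartheta))/2}\,Z_t(g).
$$
Integrate over $\vartheta\in\mathbb R^d$ and use $\tau/(2d)-1/2=(k+N)/q$. With $\mathbb E_g$ denoting integration over a standard normal $g$, we obtain
$$
H_t=H_0\Big(\frac{\det V_0}{\det V_t}\Big)^{(k+N)/q}\,\mathbb E_gZ_t(g). \tag{8}
$$

**Step 3: Model error increases the determinant.** Fix $g$ and put
$$
\Delta=\vartheta-\theta^\circ,\qquad\zeta=\Big(1+\frac{\|g\|}{\sqrt\tau}\Big)^2,\qquad\chi_t=1+\frac1{\tau\zeta}\sum_{s<t}\|J_s\Delta\|^2 .
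$$
The sequence $\chi_t$ is nondecreasing, and $\chi_{t+1}$ is $\mathcal F_t$-measurable. Lemma 4.1 gives $\|\Delta\|_{V_0}^2\le\tau\zeta$.

The eigenvalues of $V_0^{-1}V_t$ are all at least $1$. The largest is at least $\chi_t$, by the Rayleigh quotient at $\Delta$, or trivially if $\Delta=0$. It has multiplicity at least $q$, because Algorithm 1 preserves the form $V=V'\otimes I_q$. Therefore
$$
\det V_t/\det V_0\ge\chi_t^q. \tag{9}
$$

**Step 4: One time step.** By Lemma 3.1, $x_{t+1}=M_\vartheta z_t+G_t(\xi_t-\lambda_t)$. Lemma 3.2 then gives
$$
\mathbb E\big[Z_{t+1}\|x_{t+1}\|_P^2\mid\mathcal F_t\big]\le Z_t\big(\|M_\vartheta z_t\|_P^2+\nu_t\big).
$$
Also $M_\vartheta z_t=M^\circ z_t+G_tJ_t\Delta$. The triangle and Cauchy–Schwarz inequalities give
$$
\|M_\vartheta z_t\|_P^2\le\big(\|M^\circ z_t\|_P+\sqrt{s_t}\,\|J_t\Delta\|\big)^2
\le\Big(1+\frac{k\|J_t\Delta\|^2}{\tau\zeta\chi_t}\Big)\Big(\|M^\circ z_t\|_P^2+\frac{\tau\zeta\chi_t}{k}s_t\Big).
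$$
The first factor equals $1+k(\chi_{t+1}/\chi_t-1)$, which is at most $(\chi_{t+1}/\chi_t)^k$ by Bernoulli's inequality. Using $\zeta\chi_t\ge1$, $\nu_t\ge0$ and (7), we find
$$
\mathbb E\big[Z_{t+1}\|x_{t+1}\|_P^2\mid\mathcal F_t\big]\le Z_t\Big(\frac{\chi_{t+1}}{\chi_t}\Big)^k\zeta\chi_t\,\rho\|x_t\|_P^2 .
$$
Define $U_t(g)=Z_t\|x_t\|_P^2\,\chi_t^{-k-t}$. Multiplying the last inequality by $\chi_{t+1}^{-k-t-1}$ and using $\chi_{t+1}\ge\chi_t$ gives
$$
\mathbb E[U_{t+1}\mid\mathcal F_t]\le\zeta\rho\,U_t. \tag{10}
$$

**Step 5: Averaging.** For $t\le N$, equations (8) and (9) and $P\succeq I$ imply $H_t\|x_t\|^2\le H_0\,\mathbb E_gU_t(g)$. By Tonelli's theorem and (10),
$$
\mathbb E[H_t\|x_t\|^2]\le\kappa\rho^tH_0\|x_0\|^2\,\mathbb E_g\zeta^N .
$$
Since $\tau\ge2k\ge16N^2d$, we have
$$
\log\zeta^N\le\frac{\|g\|}{2\sqrt d}\le\frac14+\frac{\|g\|^2}{4d}.
$$
Thus $\mathbb E_g\zeta^N\le e^{1/4}(1-\frac1{2d})^{-d/2}\le e^{1/4}\sqrt2<2$, which proves the lemma. ∎

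**Remark A.1 (Additive noise).** In setting (a), suppose independent $\mathcal N(0,W)$ noise with $W\succ0$ is added to the dynamics. Replace $S(z)$ by $S(z)+W$ in Lemma 3.1. The right side of (7) increases by at most $w=(2d+3)\kappa\operatorname{Tr}W$, and that of (10) by at most $\zeta wZ_t$. We have $\mathbb EZ_t\le1$, and hence $\mathbb EH_t\le H_0$ by (8). The same iteration gives
$$
\mathbb E\|x_t\|^2\le\mathrm{const}\cdot(1+D^2L^2t)^{\tau/2}\big(2^{-t/N}\mathbb E\|x_0\|^2+w\big).
$$
Restarting Algorithm 1 with a sufficiently long fixed period therefore keeps $\mathbb E\|x_t\|^2$ bounded, uniformly over $t$ and $\mathcal M$.
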